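\documentclass[11pt,leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[width=6.5in,height=8.7in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\hex}{h_{\mathrm{ex}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\title[Mass and zeros of non-holomorphic sections]{Mass equidistribution and zeros of non-holomorphic sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mass equidistribution, zero current, Bochner Laplacian, symplectic manifold, quantum ergodicity, Ginzburg--Landau vortices}

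\begin{document}

\begin{abstract}
For holomorphic sections of high powers of a positive line bundle, potential theory shows that equidistribution of mass implies equidistribution of zeros. We prove this implication without holomorphy, counting zeros with their orientation. It holds on every closed oriented real-analytic Riemannian manifold, for a line bundle $L$ with real-analytic curvature and for sections of $L^{\otimes n}$ formed from eigenvalues $o(n^2)$ of the Bochner Laplacian. In general this range cannot be enlarged to $\epsilon n^2$. On surfaces the implication holds without analyticity, for solutions of magnetic Schr\"odinger equations with measurable potentials of size $O(n)$.

We give two applications. Zeros of quantum ergodic sections, and of random sections under a logarithmic moment condition, equidistribute on every closed integral symplectic manifold quantized with a real-analytic almost complex structure. Vortices of stable solutions of the planar Ginzburg--Landau equations equidistribute in the interior of the sample whenever the applied field $\hex$ and its distance $\kappa^2-\hex$ below the second critical field are both much larger than $\kappa$.
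\end{abstract}
\maketitle

\section{Introduction}

Let $(M,g)$ be a closed connected oriented Riemannian manifold of dimension $d\geq2$, and let $L\to M$ be a Hermitian line bundle with a smooth unitary connection. In a local unitary frame $e$ the connection is $\nabla=d-iA$, and $\omega:=\frac1{2\pi}dA$ is a closed $2$-form representing $c_1(L)$. We allow $\omega$ to be degenerate. We write $\Delta_n=\nabla^*\nabla$ for the \textit{Bochner Laplacian} of $L^{\otimes n}$, and $\En(\lambda)$ for the span of its eigensections with eigenvalue at most $\lambda^2$.

For a $\mathscr C^1$ section $s$ of $L^{\otimes n}$ put $\theta_s:=\im(\nabla s/s)$ where $s\neq0$, and $\theta_s:=0$ elsewhere. Where this $1$-form is locally integrable, the \textit{zero current} of $s$ is
\begin{equation}\label{zc}
[Z_s]:=n\omega+\frac1{2\pi}\,d\theta_s
\end{equation}
(cf.\ \cite{HS}). If $s=fe^{\otimes n}$ then $\theta_s=\im(df/f)-nA$ off the zeros, so (\ref{zc}) has the usual meaning in the usual cases. It is integration over the oriented zero set when $s$ vanishes transversally, and over the zero divisor when $s$ is holomorphic. For a section with isolated zeros on a surface, it is the sum of the Dirac masses at the zeros, weighted by their indices.

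Let $s_n$ be sections of $L^{\otimes n}$ of unit $L^2$ norm. We say that their \textit{masses} $|s_n|^2dV$ are \textit{nowhere negligible} on an open set $G\subset M$ if
\begin{equation}\label{nn}
\lim_{n\to\infty}\frac1n\log\int_B|s_n|^2dV=0\quad\text{for every ball } B\subset G.
\end{equation}
This holds when the masses equidistribute. More generally, it holds when the support of each of their weak limits contains $G$. Our main result is that (\ref{nn}) determines the distribution of zeros.

\begin{thm}\label{main}
Assume that $M$, $g$ and $\omega$ are real-analytic. Let $s_n\in\En(\lambda_n)$ have unit norm, where $\lambda_n=o(n)$. If the masses of $s_n$ are nowhere negligible on $G$, then $\int_K|\theta_{s_n}|\,dV=o(n)$ for every compact $K\subset G$. In particular,
$$\frac1n[Z_{s_n}]\to\omega$$
in the sense of currents on $G$.
\end{thm}

When $\omega$ is symplectic, the $q$-th Landau level lies at $\lambda^2\asymp(q+1)n$. The theorem therefore allows arbitrary combinations of the first $o(n)$ levels. The condition $\lambda_n=o(n)$ cannot be relaxed to $\lambda_n\leq\epsilon n$ (Example \ref{sharp}). On surfaces a different argument removes analyticity and admits rough potentials.

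\begin{thm}\label{surf}
Let $d=2$, with $g$ and $\nabla$ smooth. Let $s_n\in W^{2,2}(M,L^{\otimes n})$ have unit $L^2$ norm and satisfy
\begin{equation}\label{ineq}
|\Delta_ns_n|\leq C_0\big(n|s_n|+\sqrt n\,|\nabla s_n|\big)\quad\text{a.e.}
\end{equation}
with $C_0$ independent of $n$. If the masses of $s_n$ are nowhere negligible on $G$, then the conclusions of Theorem \ref{main} hold.
\end{thm}

For instance, (\ref{ineq}) holds for solutions of $\Delta_ns_n+nV_ns_n=0$ whenever the potentials $V_n$ are measurable and uniformly bounded. Both theorems follow from an estimate, (\ref{quant}) below, which is valid at all small scales.

Our first application is to symplectic manifolds. Let $(M,\omega)$ be a closed connected symplectic manifold of dimension $2m$ with integral class $[\omega]$, and let $L$ be a prequantum bundle. We fix a real-analytic structure in which $\omega$ is analytic, and an analytic compatible almost complex structure $J$. Such a choice is always possible (see \S\ref{S4}). For the metric $g=\omega(\cdot,J\cdot)$, the lowest cluster of eigenvalues of $\Delta_n$ defines the space $\Hn$ of \textit{almost holomorphic sections} of Guillemin and Uribe \cite{GU}. Its dimension is $d_n\asymp n^m$, and in the K\"ahler case it equals $H^0(M,L^{\otimes n})$ for large $n$. We write $T_n^f$ for the Toeplitz operator on $\Hn$ with symbol $f$.

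\begin{cor}\label{symp}
In this real-analytic setting, let $\{S_j^n\}_{j=1}^{d_n}$ be orthonormal bases of $\Hn$.
\begin{enumerate}
\item Let $c_j^n$ be iid complex random variables that are not almost surely constant and satisfy $\mathbb E[(\log^+|c_j^n|)^{m+1}]<\infty$. Put $s_n=\sum_jc^n_jS_j^n$. Then $\frac1n[Z_{s_n}]\to\omega$ almost surely.
\item If the bases are Haar distributed, then almost surely $\frac1n[Z_{S^n_{j_n}}]\to\omega$ for every choice of indices $j_n$.
\item Let $\Phi$ be an ergodic symplectomorphism of $M$. Let $U_n$ be unitary operators on $\Hn$ with $\|U_n^*T_n^fU_n-T_n^{f\circ\Phi}\|\to0$ for all $f\in\mathscr C^\infty(M)$, and let the $S_j^n$ be eigensections of $U_n$. Then there are sets $\Lambda_n\subset\{1,\dots,d_n\}$ with $\#\Lambda_n/d_n\to1$ such that $\frac1n[Z_{S^n_{j_n}}]\to\omega$ whenever $j_n\in\Lambda_n$. If $\Phi$ is minimal, no index has to be omitted.
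\end{enumerate}
\end{cor}

Our second application is to superconductivity. For a smooth bounded simply connected domain $\Omega\subset\R^2$, consider the Ginzburg--Landau energy
$$\frac12\int_\Omega\Big(|du-iAu|^2+(\operatorname{curl}A-\hex)^2+\frac{\kappa^2}2(1-|u|^2)^2\Big)dx.$$
In this normalization the second critical field is $\hex=\kappa^2$. Critical points $(u,A)$ are taken in a gauge in which they are smooth on $\overline\Omega$. We call one \textit{stable} if the second variation is nonnegative for compactly supported variations of $u$. All local minimizers are stable. The vortices form the current $[Z_u]=\frac1{2\pi}(dA+d\theta_u)$, and Abrikosov's theory predicts that their density is $\hex/2\pi$.

\begin{thm}\label{GL}
For every compact $K\subset\Omega$ there is a constant $C$ with the following property. Let $\kappa\geq C$ and $0\leq\hex\leq\kappa^2-C\kappa$, and put
$$\delta:=1-\hex/\kappa^2,\qquad \ell:=\kappa^{-1}\sqrt{\log(2/\delta)}.$$
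Let $(u,A)$ be a stable critical point. If $\chi$ is smooth, and supported both in $K$ and in a disc of radius $\rho\geq\ell$, then
\begin{equation}\label{GLest}
\Big|\langle[Z_u],\chi\rangle-\frac{\hex}{2\pi}\int\chi\,dx\Big|\leq C\kappa^2\ell\rho^2\,\|d\chi\|_\infty.
\end{equation}
In particular, $\frac{2\pi}{\hex}[Z_u]\to dx$ in the sense of distributions on $\Omega$ if $\hex/\kappa\to\infty$ and $(\kappa^2-\hex)/\kappa\to\infty$.
\end{thm}

If $\hex=b\kappa^2$ with $0<b<1$ fixed, (\ref{GLest}) gives equidistribution at all scales much larger than the magnetic length, which is of order $1/\kappa$.

The passage from mass to zeros was found by Nonnenmacher and Voros \cite{NV} for theta functions, and by Shiffman and Zelditch \cite{SZ} for positive line bundles. Rudnick \cite{Ru} carried it over to modular forms. Zelditch \cite{Ze2} and Bayraktar \cite{Ba} treated general weights, and Bayraktar and Bojnik \cite{BB} recently reached big line bundles with continuous metrics. For small scales see \cite{CZ}. These works rest on two properties of a holomorphic function $f$: the function $\log|f|$ is plurisubharmonic, and it determines the zero current. We have neither property here. Indeed, $f$ and $\bar f$ have the same modulus and opposite zero currents.

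Without holomorphy, the equidistribution results that we know concern special or Gaussian sections. Donaldson \cite{Do} proved convergence of the zero currents of his asymptotically holomorphic sections, using their uniform transversality to bound $\nabla s/s$ in $L^1$. Gaussian ensembles were studied on symplectic manifolds in \cite{BSZ}, and in planar Landau levels in \cite{HKR}. Corollary \ref{symp} extends to the symplectic setting the zero distribution theorems of \cite{SZ}, and the one for subgaussian coefficients in \cite{Ba} in the case of positive curvature.

For Ginzburg--Landau minimizers, Sandier and Serfaty \cite{SS2} proved uniformity of the vortex density when $\log\kappa\ll\hex\ll\kappa^2$. In that range $|u|$ is close to $1$ on most of $\Omega$. For $\hex$ comparable to $\kappa^2$ they proved equidistribution of the energy and of $|u|^4$ \cite{SS1}; see also \cite{FK}. We are not aware of an earlier result on the distribution of the zeros that allows $\hex/\kappa^2$ to approach $1$.

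Our proofs estimate the phase directly, with tools from the study of nodal sets. Theorem \ref{main} uses the complexification method of Donnelly and Fefferman \cite{DF}, the harmonic extension of Jerison and Lebeau \cite{JL}, and a lift to the circle bundle as in \cite{JZ}. The gain comes from a change of gauge. On a ball of radius $r$ the connection then contributes only $nr^2$ to the growth exponent, and hence only $nr$ to $\int|\theta_s|$. Rescaling was combined with mass estimates in a similar spirit by Hezari \cite{He}, for real eigenfunctions. Theorem \ref{surf} uses a weighted form of Voorhoeve's complex Rolle theorem \cite{Vo}, and a magnetic version of the quantity $|\nabla u|^2+cu^2$ that Dong \cite{Dg} used for real eigenfunctions on surfaces.

The results have three limitations. We do not know whether Theorem \ref{main} holds for merely smooth data. We count zeros with orientation, and make no claim about their unsigned volume. We also say nothing about regions where the mass is exponentially small, which the domination principle handles in the holomorphic setting of \cite{Ba,BB}.

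We prove Theorem \ref{main} in \S\ref{S2} and Theorem \ref{surf} in \S\ref{S3}. Corollary \ref{symp} is derived in \S\ref{S4}, and Theorem \ref{GL} in \S\ref{S5}.

\section{Mass Asymptotics in the Analytic Case}\label{S2}

Throughout, $D_R$ is the disc of radius $R$ about the origin in $\C=\R^2$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Variation of the Argument}
The first lemma is a version, for the argument, of the local nodal estimate in \cite{DF}.

\begin{lem}\label{arg}
Let $F\not\equiv0$ be holomorphic on a polydisc containing $\overline{D_2}^{\,d}$, and let $Q=[-1,1]^d$. Then the restriction of $F$ to $\R^d$ satisfies
$$\int_Q\Big|\im\frac{dF}{F}\Big|\,dx\leq C_d\log\frac{\sup_{D_2^d}|F|}{\sup_Q|F|}.$$
\end{lem}

\begin{proof}
Let $f$ be holomorphic near $\overline{D_2}$ with $|f|\leq1$ on $D_2$. We first show that for every $x_0\in[-1,1]$,
\begin{equation}\label{one}
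\int_{-1}^1\Big(\Big|\im\frac{f'}f\Big|+\log\frac1{|f|}\Big)dx\leq C\log\frac1{|f(x_0)|}.
\end{equation}
We may assume that $N:=-\log|f(x_0)|$ is finite. Write $f=f_1\prod_ab_a$, where $a$ runs over the zeros in $D_{3/2}$ with multiplicity and $b_a(z)=2(z-a)/(4-\bar az)$. By the maximum principle $|f_1|\leq1$ on $D_2$. The numbers $|b_a(x_0)|$ are bounded by an absolute constant smaller than $1$, so there are at most $CN$ factors. Each factor contributes at most $2\pi$ to the integral of the first term in (\ref{one}), and at most $C$ to that of the second.

The function $v=-\log|f_1|$ is harmonic and nonnegative on $D_{3/2}$, and $v(x_0)\leq N$. By Harnack's inequality $v+|dv|\leq CN$ on $[-1,1]$. As $|f_1'/f_1|=|dv|$, this proves (\ref{one}).

Now normalize $\sup_{D_2^d}|F|=1$ and write $\sup_Q|F|=e^{-N}$. Start at a point of $Q$ where the supremum is attained, and apply the bound on $\log(1/|f|)$ in one variable after another. This gives $\int_Q\log(1/|F|)\leq C^dN$. Next apply (\ref{one}) on each segment of $Q$ parallel to the $j$-th axis, and average over $x_0$. We obtain $\int_Q|\im(\partial_jF/F)|\leq C\int_Q\log(1/|F|)$, and the lemma follows.
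\end{proof}

\subsection{Mass Asymptotics}
We use interior analyticity for elliptic equations in the following quantitative form; see \cite{MN}, or \cite[Theorem 7.5.1]{Ho} and its proof.

\begin{lem}\label{ell}
Let $P$ be a second order linear elliptic operator on the unit ball $B\subset\R^k$, with ellipticity constant at least $1/\Lambda$. Assume that its coefficients extend holomorphically to the unit ball of $\C^k$ and are bounded there by $\Lambda$. There are $c_0\in(0,1)$ and $C$, depending only on $k$ and $\Lambda$, such that every solution $W\in L^2(B)$ of $PW=0$ extends holomorphically to $D_{3c_0}^k$, with $\sup_{D_{3c_0}^k}|W|\leq C\|W\|_{L^2(B)}$.
\end{lem}

For a section $s$, a radius $r>0$ and a compact set $K\subset M$, we put
$$m_r(x):=\frac1{\vol B(x,r)}\int_{B(x,r)}|s|^2dV,\qquad K_r:=\{x:\operatorname{dist}(x,K)\leq r\}.$$

\begin{thm}\label{basic}
Assume that $M$, $g$ and $\omega$ are real-analytic. There are $r_0$ and $C$, depending only on these data, such that
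\begin{equation}\label{quant}
\int_K|\theta_s|\,dV\leq C\Big(\lambda+nr+\frac1r+\frac1r\int_{K_r}\log^+\frac1{m_r}\,dV\Big)
\end{equation}
for all $n\geq1$, $\lambda\geq0$ and $0<r\leq r_0$, all compact $K\subset M$, and all $s\in\En(\lambda)$ of unit norm.
\end{thm}

For example, suppose that $\lambda=O(\sqrt n)$ and that $m_r$ is bounded below at a scale $r\asymp n^{-1/2}$. Then $\frac1n[Z_s]-\omega=O(n^{-1/2})$ on $\mathscr C^1$ test forms.

\begin{proof}
Cover $M$ by finitely many compact sets, each contained in an analytic chart. Given $x\in M$, take the chart of a set containing $x$, and use the coordinates $y\mapsto x+\rho y$ with $|y|<1$. Here $\rho$ is small and will be a fixed multiple of $r$. All constants below are independent of $x$ and $\rho$.

Write $\omega=\frac12\sum\omega_{kj}\,dx_k\wedge dx_j$ and set
$$a_j(y):=2\pi\sum_k\int_0^1ty_k\,\omega_{kj}(x+t\rho y)\,dt.$$
The form $\rho^2\sum a_jdy_j$ is a primitive of $2\pi\omega$. It is therefore the connection form of $L$ in some unitary frame $e$ over the coordinate ball. The connection form of $L^{\otimes n}$ in the frame $e^{\otimes n}$ is $N\sum a_jdy_j$, where
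$$N:=n\rho^2.$$

The section $U(\cdot,t):=e^{t\sqrt{\Delta_n}}s$ solves $\partial_t^2U=\Delta_nU$, and $\|U(\cdot,t)\|_{L^2}\leq e^{\lambda|t|}$. Write $U(x+\rho y,\rho t)=f(y,t)e^{\otimes n}$. Then
$$\partial_t^2f+\frac1{\sqrt g}\sum_{j,k}(\partial_j-iNa_j)\sqrt g\,g^{jk}(\partial_k-iNa_k)f=0,$$
where the coefficients of the metric are evaluated at $x+\rho y$.

We remove the large parameter $N$ by adding two real variables. The function $W:=e^{N(\sigma+i\tau)}f(y,t)$ satisfies $\partial_\tau W=iNW$ and $(\partial_\sigma^2+\partial_\tau^2)W=0$. Hence it is annihilated by
$$P:=\partial_t^2+\partial_\sigma^2+\partial_\tau^2+\frac1{\sqrt g}\sum_{j,k}(\partial_j-a_j\partial_\tau)\sqrt g\,g^{jk}(\partial_k-a_k\partial_\tau).$$
This operator does not involve $n$. For small $\rho$ it satisfies the hypotheses of Lemma \ref{ell} in $\R^{d+3}$ with a fixed $\Lambda$. Restricting the extension of $W$ to $t=\sigma=\tau=0$, we see that $f(\cdot,0)$ extends holomorphically to $D_{3c_0}^d$, with
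\begin{equation}\label{ext}
\sup_{D_{3c_0}^d}|f(\cdot,0)|\leq Ce^N\|f\|_{L^2(\{|y|<1,\,|t|<1\})}.
\end{equation}

Take $\rho=C_1r$, with $C_1$ so large that the cube $x+c_0\rho Q$ contains $B(x,r)$. The supremum of $|s|^2$ over this cube is at least $m_r(x)$. For a suitable $C_2$, the square of the norm in (\ref{ext}) is at most a constant times
$$\mathcal M(x):=r^{-d}\int_{-1}^1\int_{B(x,C_2r)}|U(\cdot,\rho t)|^2\,dV\,dt.$$
Apply Lemma \ref{arg} to $F(z)=f(c_0z,0)$. Since $\theta_s=\im(df/f)-N\sum a_jdy_j$ at $t=0$, and the $a_j$ are bounded, scaling back gives
\begin{equation}\label{loc}
\int_{B(x,r)}|\theta_s|\,dV\leq Cr^{d-1}\Big(1+nr^2+\log^+\mathcal M(x)+\log^+\frac1{m_r(x)}\Big).
\end{equation}

By Fubini's theorem $\int_M\mathcal M\,dV\leq Ce^{2\lambda\rho}$. Jensen's inequality then yields
$$\int_M\log^+\mathcal M\,dV\leq\int_M\log(1+\mathcal M)\,dV\leq C(1+\lambda r).$$
Finally, integrate (\ref{loc}) over $x\in K_r$. The left side becomes at least $cr^d\int_K|\theta_s|\,dV$, and (\ref{quant}) follows.
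\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a compact $K\subset G$ and $r\leq r_0$ with $K_{2r}\subset G$. Cover $K_r$ by finitely many balls of radius $r/2$ centered in $K_r$. Every ball $B(x,r)$ with $x\in K_r$ contains one of them. So (\ref{nn}) shows that $\sup_{K_r}\log^+(1/m_r)=o(n)$ for $s=s_n$. By (\ref{quant}),
$$\limsup_{n\to\infty}\frac1n\int_K|\theta_{s_n}|\,dV\leq Cr.$$
Letting $r\to0$ proves the first assertion. If $\phi$ is a test form of degree $d-2$ supported in $K$, then (\ref{zc}) gives
$$\Big|\Big\langle\frac1n[Z_{s_n}]-\omega,\phi\Big\rangle\Big|\leq\frac{\|d\phi\|_\infty}{2\pi n}\int_K|\theta_{s_n}|\,dV.$$
This proves the second assertion.
\end{proof}

\begin{example}\label{sharp}
Let $M=(\R/2\pi\mathbb Z)^2$ with the trivial bundle and connection, so that $\omega=0$. Given $\epsilon>0$, put $k=\lfloor\epsilon n/2\rfloor$ and
$$s_n=\frac1{2\pi}\big(e^{ikx_1}\sin x_2+e^{-ikx_1}\cos x_2\big).$$
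This is an eigenfunction with eigenvalue $k^2+1$, so it lies in $\En(\epsilon n)$ for large $n$. The masses equidistribute, because $4\pi^2|s_n|^2=1+\sin2x_2\cos2kx_1$. The zeros, however, lie on the four circles $|\tan x_2|=1$, and each circle carries total index $\pm2k$. Thus $\frac1n[Z_{s_n}]$ does not tend to $\omega$.
\end{example}

\section{Mass Asymptotics on Surfaces}\label{S3}

In this section and in \S\ref{S5}, $\triangle=\partial_1^2+\partial_2^2$ is the Euclidean Laplacian.

\subsection{A Weighted Rolle Inequality}
Voorhoeve \cite{Vo} bounded the variation of $\arg f$ in terms of that of $\arg f'$. We need a form of this bound with no denominator on the right side. As before, $\im(f'/f)$ is taken to be $0$ at the zeros of $f$.

\begin{lem}\label{rolle}
Let $I$ be a compact interval and $f\in W^{2,1}(I,\C)$. Let $W\in W^{1,1}(I)$ be nonnegative and vanish at the endpoints. Then
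$$\int_IW|f'|\,\Big|\im\frac{f'}f\Big|\leq(1+\pi)\int_IW|f''|+\pi\int_I|W'|\,|f'|.$$
\end{lem}

\begin{proof}
Assume first that $f$ is smooth and that $ff'$ has no zeros. Let $\alpha\in[0,\pi]$ be the absolute value of the principal argument of $f'/f$. This is a Lipschitz function. Where $\im(f'/f)\neq0$ we have
$$\alpha'=\operatorname{sgn}\Big(\im\frac{f'}f\Big)\im\Big(\frac{f''}{f'}-\frac{f'}f\Big)\leq\frac{|f''|}{|f'|}-\Big|\im\frac{f'}f\Big|.$$
On the remaining set $\alpha\in\{0,\pi\}$, so $\alpha'=0$ almost everywhere there and the same upper bound holds. Multiply by $W|f'|$ and integrate by parts. Since $0\leq\alpha\leq\pi$, the stated inequality follows.

A smooth curve in $\C$ has zero area. So we can make $ff'$ nowhere zero by adding to a smooth $f$ first a small linear function and then a small constant. The functions just treated are therefore dense in $W^{2,1}(I,\C)$. Convergence in that space implies convergence in $\mathscr C^1(I)$, and Fatou's lemma on $\{f\neq0\}$ gives the general case.
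\end{proof}

\subsection{The Local Estimate}
For a solution of a second order equation, $\log|f|$ need not be close to a subharmonic function. The logarithm of the norm of its first jet is close to one, and we combine this fact with Lemma \ref{rolle}.

\begin{prop}\label{local}
Let $A$ be a smooth real $1$-form on $D_4$, let $\nabla=d-iA$, and let $\mu\geq1$. Assume that $|dA|\leq\mu^2$. Let $f\in W^{2,2}(D_4)$, not identically zero on $D_1$, satisfy
$$|\nabla_1^2f+\nabla_2^2f|\leq\mu^2|f|+\mu|\nabla f|\quad\text{a.e.}$$
Then, with an absolute constant $C$,
$$\int_{D_1}|\theta_f|\,dx\leq CN,\qquad\text{where}\quad N:=\mu^2+\log\frac{\|f\|_{L^2(D_4)}}{\|f\|_{L^2(D_1)}}.$$
\end{prop}

\begin{proof}
By Sobolev embedding and elliptic regularity, $f\in W^{2,p}_{loc}$ for every finite $p$. Integration by parts against a cutoff gives the Caccioppoli inequality
\begin{equation}\label{cacc}
\|\nabla f\|_{L^2(D_3)}\leq C\mu\|f\|_{L^2(D_4)}.
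\end{equation}

\textit{Step 1: a first order system.}
Write $dA=B\,dx_1\wedge dx_2$, and put $\nabla'=\frac12(\nabla_1-i\nabla_2)$ and $\nabla''=\frac12(\nabla_1+i\nabla_2)$. Then
\begin{equation}\label{weitz}
4\nabla'\nabla''=\nabla_1^2+\nabla_2^2+B,\qquad4\nabla''\nabla'=\nabla_1^2+\nabla_2^2-B.
\end{equation}
For $0<\epsilon\leq\mu\|f\|_{L^2(D_4)}$ define
$$\Psi:=\big(\mu f,\ \nabla'f,\ \overline{\nabla''f},\ \epsilon\big),\qquad q:=|\Psi|=\big(\mu^2|f|^2+\tfrac12|\nabla f|^2+\epsilon^2\big)^{1/2}.$$
We differentiate $\Psi$ with the unitary connection $d-i\operatorname{diag}(A,A,-A,0)$ on $\C^4$, again denoted by $\nabla$. Then
$$\nabla''\Psi=\big(\mu\nabla''f,\ \nabla''\nabla'f,\ \overline{\nabla'\nabla''f},\ 0\big).$$
So (\ref{weitz}) and the hypotheses give $|\nabla''\Psi|\leq C\mu q$.

\textit{Step 2: the Laplacian of $\log q$.}
Let $\partial=\partial/\partial z$, and take Hermitian products to be linear in the first entry. Put
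$$a:=q^{-2}\langle\nabla'\Psi,\Psi\rangle,\qquad b:=q^{-2}\langle\nabla''\Psi,\Psi\rangle,\qquad E:=q^{-2}|\nabla'\Psi|^2-|a|^2\geq0.$$
Then $|b|\leq C\mu$ and $2\partial\log q=a+\bar b$. If $\Psi$ is smooth, differentiation gives
\begin{align*}
\bar\partial a&=q^{-2}\big(\langle\nabla''\nabla'\Psi,\Psi\rangle+|\nabla'\Psi|^2\big)-a(\bar a+b),\\
\partial b&=q^{-2}\big(\langle\nabla'\nabla''\Psi,\Psi\rangle+|\nabla''\Psi|^2\big)-b(a+\bar b).
\end{align*}
Hence $\bar\partial a=\partial b+E+R$, where
$$R:=q^{-2}\langle[\nabla'',\nabla']\Psi,\Psi\rangle-q^{-2}|\nabla''\Psi|^2+|b|^2.$$
The commutator is multiplication by $-\frac B2\operatorname{diag}(1,1,-1,0)$. Since $\frac12\triangle\log q=\bar\partial a+\overline{\partial b}$, we obtain
\begin{equation}\label{lap}
\triangle\log q=2E+2R+4\re\partial b.
\end{equation}
The functions $E$, $R$ and $b$ involve only first derivatives of $\Psi$, and $q\geq\epsilon$. Mollification therefore shows that (\ref{lap}) holds in distributions for our $\Psi\in W^{1,p}_{loc}$. By Step 1, $|R|\leq C\mu^2$.

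\textit{Step 3: an integral bound for $|\nabla\Psi|/q$.}
Let $v$ be the convolution of $\frac1{2\pi}\log|x|$ with the distribution $2R\mathbf 1_{D_3}+4\re\partial(b\mathbf 1_{D_3})$. The kernels $\log|x|$ and $1/|x|$ are locally integrable, and the operators $\partial_j\partial_k\triangle^{-1}$ are bounded on $L^2$. So $v$ is continuous and
$$\|v\|_{L^\infty(D_3)}+\|dv\|_{L^2(D_3)}\leq C\mu^2.$$
By (\ref{lap}), $w:=\log q-v$ is a continuous subharmonic function on $D_3$, with $\triangle w=2E$.

The sub-mean value inequality for $e^{2w}$ and (\ref{cacc}) give
$$\sup_{D_{5/2}}w\leq\log\big(\mu\|f\|_{L^2(D_4)}\big)+C\mu^2.$$
Since $q\geq\mu|f|$, there is a point $x_0\in\overline{D_1}$ with $w(x_0)\geq\log(\mu\|f\|_{L^2(D_1)})-C\mu^2$. The nonnegative superharmonic function $\sup_{D_{5/2}}w-w$ on $D_{5/2}$ is thus at most $CN$ at $x_0$.

By the Riesz decomposition in $D_{5/2}$, this function is the Green potential of $2E\mathbf 1_{D_{9/4}}$ plus a nonnegative function that is harmonic on $D_{9/4}$. The Green function with pole $x_0$ is bounded below on $D_{9/4}$, so $\int_{D_{9/4}}E\leq CN$. The gradient of the Green function has uniformly bounded $L^1$ norm, and Harnack's inequality bounds the gradient of the harmonic part by $CN$ on $D_2$. Hence $\int_{D_2}|dw|\leq CN$.

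Now $|\nabla'\Psi|/q\leq|a|+\sqrt E$ and $|a|\leq|d\log q|+|b|$. Together with Step 1, this gives
\begin{equation}\label{jet}
\int_{D_2}\frac{|\nabla\Psi|}q\leq C\int_{D_2}\big(|dw|+|dv|+\sqrt E+\mu\big)\leq CN.
\end{equation}

\textit{Step 4: the phase of $f$.}
Fix a cutoff $0\leq\chi\leq1$, supported in $D_2$ and equal to $1$ on $D_1$. Let $\xi\in\R^2$ be a unit vector. On a line parallel to $\xi$, a parallel unitary frame turns $\nabla_\xi$ into ordinary differentiation. Apply Lemma \ref{rolle} with $W=\chi/q$ on almost every such line, and integrate over the lines. We have $|\nabla_\xi^2f|+|dq|\leq C|\nabla\Psi|$ and $|\nabla f|\leq\sqrt2\,q$. So by (\ref{jet}),
\begin{equation}\label{dir}
\int_{D_1}\frac{|\nabla_\xi f|\,|\theta_f(\xi)|}q\leq C\int_{D_2}\Big(1+\frac{|\nabla\Psi|}q\Big)\leq CN.
\end{equation}

Fix three pairwise independent unit vectors $\xi_1,\xi_2,\xi_3$. A nonzero $\R$-linear map on $\R^2$ vanishes on at most one of them. By homogeneity and compactness, it follows that
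$$\sum_{j=1}^3|\nabla_{\xi_j}f|\,|\theta_f(\xi_j)|\geq c\,|\nabla f|\,|\theta_f|$$
at every point. Also $\mu|f|\,|\theta_f|\leq\mu|\nabla f|\leq\sqrt2\,\mu q$. Hence (\ref{dir}) implies
$$\int_{D_1}\frac{\mu|f|+|\nabla f|}{q}\,|\theta_f|\leq CN.$$
As $\epsilon\to0$, the fraction increases to a limit that is at least $1$ on $\{f\neq0\}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{surf}]
Use finitely many isothermal charts. In each of them, $\Delta_n$ is a smooth negative multiple of $\nabla_1^2+\nabla_2^2$. Near a point $x$ take the coordinates $y\mapsto x+C_1ry$, with $C_1$ chosen so that the image of $D_1$ contains $B(x,r)$. For small $r$, the image of $D_4$ lies in the chart and in a ball $B(x,C_2r)$.

By (\ref{ineq}), Proposition \ref{local} applies to $s=s_n$ with $\mu=C(1+r\sqrt n)$ whenever $m_r(x)>0$. It gives (\ref{loc}) with $\mathcal M(x):=r^{-2}\int_{B(x,C_2r)}|s|^2dV$. Here $\int_M\mathcal M\,dV\leq C$. Integrating over $K_r$, we obtain (\ref{quant}) with $\lambda=0$ and with a constant that also depends on $C_0$. The proof of Theorem \ref{main} now applies without change.
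\end{proof}

\section{Random and Quantum Ergodic Sections on Symplectic Manifolds}\label{S4}

A symplectic manifold has a real-analytic structure in which $\omega$ is analytic \cite{KL}. The polar decomposition of $\omega$ with respect to any analytic Riemannian metric then gives an analytic compatible $J$. For $g=\omega(\cdot,J\cdot)$ we use two known facts \cite{GU,MM}.

First, the spectrum of $\Delta_n-2\pi mn$ is contained in $[-C,C]\cup[cn-C,\infty)$. For large $n$, the space $\Hn$ is by definition the spectral subspace of $[-C,C]$. Thus $\Hn\subset\En(\lambda_n)$ with $\lambda_n=O(\sqrt n)$.

Second, $d_n\asymp n^m$, and the Bergman function $B_n:=\sum_j|S_j^n|^2$ satisfies
\begin{equation}\label{berg}
B_n/d_n\to1/\vol M\quad\text{uniformly on } M.
\end{equation}

\begin{proof}[Proof of Corollary \ref{symp}]
Multiplying a section by a nonzero constant does not change its zero current. By Theorem \ref{main}, it is enough to verify (\ref{nn}) for the normalized sections and for the balls $B$ of a countable base.

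(1) The Toeplitz operator with symbol $\mathbf 1_B$ has its spectrum in $[0,1]$. By (\ref{berg}), there is $\gamma>0$ such that its trace is at least $2\gamma d_n$ for large $n$. So it has $k\geq\gamma d_n$ eigenvalues that are at least $\gamma$. Hence there is a deterministic $k\times d_n$ matrix $X$ with orthonormal rows such that
$$\int_B|s_n|^2dV\geq\gamma|Xc^n|^2,\qquad c^n:=(c_j^n)_{j=1}^{d_n}.$$

We use a standard conditioning argument. Choose a set $I$ of $k$ columns for which the minor $X_I$ has the largest determinant in absolute value, and put $Y:=X_I^{-1}X$. By Cramer's rule the entries of $Y$ have modulus at most $1$. As $Y=YX^*X$, each coordinate of $Yc^n$ is bounded by $\sqrt{d_n}\,|Xc^n|$. Moreover, these coordinates are the $k$ variables $c_j^n$ with $j\in I$, each shifted by a linear form in the variables outside $I$.

Since the law of the coefficients is not a point mass, there are $\eta>0$ and $p<1$ such that every closed disc of radius $\eta$ has probability at most $p$. Conditioning on the variables outside $I$, we get
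\begin{equation}\label{small}
\mathbb P\Big[\int_B|s_n|^2dV\leq\frac{\gamma\eta^2}{d_n}\Big]\leq p^{\gamma d_n}.
\end{equation}
The moment condition gives $\sum_nd_n\mathbb P[|c_1^n|>e^{\epsilon n}]<\infty$ for each $\epsilon>0$. By the Borel--Cantelli lemma, almost surely $\|s_n\|\leq e^{o(n)}$ and the event in (\ref{small}) occurs only finitely often. This proves (\ref{nn}) for $s_n/\|s_n\|$.

(2) Each element of a Haar distributed basis has the law of $s_n/\|s_n\|$, with standard complex Gaussian coefficients. For these coefficients $\mathbb P[\|s_n\|>e^{\epsilon n}]\leq d_ne^{-2\epsilon n}$. This bound and (\ref{small}) remain summable after multiplication by $d_n$. So almost surely (\ref{nn}) holds uniformly over the elements of the basis.

(3) We recall the usual proof of quantum ergodicity, as in \cite{Ze1}. Let $f$ be smooth with mean zero, and let $f_k:=\frac1k\sum_{i<k}f\circ\Phi^i$. For fixed $k$, the hypothesis on $U_n$ shows that $\int(f-f_k)|S_j^n|^2dV\to0$ uniformly in $j$. Then (\ref{berg}) gives
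$$\limsup_{n\to\infty}\frac1{d_n}\sum_j\Big|\int f|S_j^n|^2dV\Big|\leq\frac1{\vol M}\int|f_k|\,dV.$$
The right side tends to $0$ as $k\to\infty$, by the ergodic theorem. Markov's inequality and a diagonal argument over a countable dense family of functions $f$ now give sets $\Lambda_n$ of density one along which the masses equidistribute.

Finally, every weak limit of masses of eigensections is a $\Phi$-invariant probability measure. If $\Phi$ is minimal, such a measure has full support, so (\ref{nn}) holds for every choice of indices.
\end{proof}

\section{Ginzburg--Landau Vortices}\label{S5}

Write $\nabla=d-iA$ and $h=\operatorname{curl}A$. A critical point satisfies $|u|\leq1$ and
\begin{equation}\label{GLeq}
-(\nabla_1^2+\nabla_2^2)u=\kappa^2(1-|u|^2)u,\qquad(\partial_2h,-\partial_1h)=\im(\bar u\nabla u)
\end{equation}
in $\Omega$. On $\partial\Omega$ we have $h=\hex$, and the normal component of $\nabla u$ vanishes. For these facts see \cite[Chapter 3]{SS2}.

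The second variation in the direction $\psi\in\mathscr C_c^\infty(\Omega,\C)$ is
$$\int\Big(|\nabla\psi|^2-\kappa^2(1-|u|^2)|\psi|^2+2\kappa^2(\re\bar u\psi)^2\Big).$$
Averaging it over $\psi$ and $i\psi$, we see that a stable critical point satisfies
\begin{equation}\label{stab}
2\kappa^2\int|u|^2|\psi|^2\geq\kappa^2\int|\psi|^2-\int|\nabla\psi|^2.
\end{equation}
This inequality will supply the lower bound on the mass. We first need estimates on the induced field. Estimates of this type are well known \cite{SS2}, and we include a short proof.

\begin{lem}\label{field}
Let $K'\subset\Omega$ be compact. There is $C_1\geq1$ such that, for $\kappa\geq C_1$ and $0\leq\hex\leq\kappa^2$, every critical point satisfies $|h|\leq2\kappa^2$ on $\Omega$ and $|h-\hex|\leq C_1\kappa$ on $K'$.
\end{lem}

\begin{proof}
From (\ref{GLeq}) we compute
$$\triangle h=h|u|^2-2\im\big(\overline{\nabla_1u}\,\nabla_2u\big),\qquad\tfrac12\triangle|u|^2=|\nabla u|^2-\kappa^2|u|^2(1-|u|^2).$$
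So the functions $v_\pm:=\frac12|u|^2\pm h$ satisfy $\triangle v_\pm\geq|u|^2(\pm h-\kappa^2)$. In particular, $v_\pm$ is subharmonic where it exceeds $\kappa^2+\frac12$. It does not exceed this value on $\partial\Omega$. The maximum principle gives $|h|\leq\kappa^2+\frac12$.

Next, testing the first equation against $u$ gives $\|\nabla u\|_{L^2}\leq C\kappa$. Since $|dh|\leq|\nabla u|$, Poincar\'e's inequality yields $\|h-\hex\|_{L^2}\leq C\kappa$.

Finally, rescale a disc of radius $1/\kappa$ contained in $\Omega$ to unit size. The rescaled field is bounded by $2$. In the gauge given by the rotated gradient of its logarithmic potential, the connection form is bounded and divergence free. In that gauge $u$ is a bounded solution of a linear equation with principal part $\triangle$ and uniformly bounded coefficients. Interior $W^{2,p}$ estimates give $|\nabla u|\leq C\kappa$ at the center of the original disc. Thus $|dh|\leq C\kappa$ on a fixed neighborhood of $K'$. Together with the $L^2$ bound, this proves the lemma.
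\end{proof}

\begin{proof}[Proof of Theorem \ref{GL}]
Let $K'\subset\Omega$ be a compact neighborhood of $K$, and take $C_1$ from Lemma \ref{field}. We assume that $\hex\leq\kappa^2-4C_1\kappa$. Then $2/\delta\leq\kappa$, and
\begin{equation}\label{hup}
h\leq\big(1-\tfrac34\delta\big)\kappa^2\quad\text{on } K'.
\end{equation}
Put $r:=R_0\ell$ and $R:=\kappa r=R_0\sqrt{\log(2/\delta)}$, where $R_0\geq3$ is an absolute constant chosen below. For large $\kappa$ we have $C_1\kappa r^2\leq1$, and $B(x,4r)\subset K'$ for all $x\in K$.

Fix $x\in K$. On $B(x,r)$ define
$$\phi(y):=\tfrac14\hex|y-x|^2+\phi_1(y),$$
where $\triangle\phi_1=h-\hex$ and $\phi_1$ vanishes on the boundary circle. Then $\triangle\phi=h$, and $|\phi_1|\leq1$ by the maximum principle. After a change of gauge on this disc, $A=(-\partial_2\phi,\partial_1\phi)$.

Let $0\leq\eta\leq1$ be a smooth cutoff supported in $B(x,r)$, equal to $1$ on $B(x,r/2)$, with $|d\eta|\leq4/r$. For $\psi:=\eta e^{-\phi}$, integration by parts gives
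\begin{equation}\label{test}
\int|\nabla\psi|^2=\int\big(|d\psi|^2+|d\phi|^2\psi^2\big)=\int|d\eta|^2e^{-2\phi}+\int h\psi^2.
\end{equation}
With absolute constants,
$$\int|d\eta|^2e^{-2\phi}\leq Ce^{-\hex r^2/8},\qquad\int\psi^2\geq c\max\big(\kappa^{-2},\ r^2e^{-\hex r^2/8}\big).$$
The two lower bounds come from the discs of radii $1/\kappa$ and $r/2$. The ratio of the first integral to the second is therefore at most
$$C\kappa^2\min\big(e^{-(1-\delta)R^2/8},\ R^{-2}\big).$$
If $\delta\leq\frac12$, the minimum is at most $(\delta/2)^{R_0^2/16}$. If $\delta\geq\frac12$, it is at most $(R_0^2\log2)^{-1}$. So we can fix $R_0$ such that the ratio is at most $\frac14\delta\kappa^2$ in both cases.

Now (\ref{stab}), (\ref{hup}) and (\ref{test}) give $\int|u|^2\psi^2\geq\frac\delta4\int\psi^2$. Since $\psi\leq e$, we obtain the mass bound
$$\int_{B(x,r)}|u|^2\geq c\,\delta\kappa^{-2}.$$
On the other hand, $\int_{B(x,4r)}|u|^2\leq16\pi r^2$. Apply Proposition \ref{local} to $y\mapsto u(x+ry)$, with $\mu^2=2R^2$. It yields
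\begin{equation}\label{cell}
\int_{B(x,r)}|\theta_u|\leq Cr\Big(R^2+\log\frac{CR^2}{\delta}\Big)\leq CrR^2\leq C\kappa^2\ell^3.
\end{equation}

The support of $\chi$ is covered by at most $C\rho^2/\ell^2$ discs $B(x,r)$ with $x\in K$. By (\ref{cell}),
$$|\langle d\theta_u,\chi\rangle|\leq C\kappa^2\ell\rho^2\|d\chi\|_\infty.$$
By Lemma \ref{field}, and because $\|\chi\|_\infty\leq\operatorname{diam}(\Omega)\|d\chi\|_\infty$,
$$\Big|\int(h-\hex)\chi\Big|\leq C\kappa\rho^2\|d\chi\|_\infty.$$
Since $2\pi[Z_u]=h\,dx+d\theta_u$ and $\kappa\ell\geq\sqrt{\log2}$, these two estimates prove (\ref{GLest}).

For the last assertion, it remains to check that $\kappa^2\ell/\hex\to0$. This quantity is $O(\kappa/\hex)$ when $\hex\leq\kappa^2/2$, and it is $O(\kappa^{-1}\sqrt{\log\kappa})$ otherwise.
\end{proof}

\begin{thebibliography}{HKR}

\bibitem[Ba]{Ba} T. Bayraktar, \textit{Mass equidistribution for random polynomials}, Potential Anal. 53 (2020); arXiv:1808.00932.

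\bibitem[BB]{BB} T. Bayraktar and A. Bojnik, \textit{Mass equidistribution and fluctuations for random holomorphic sections of big line bundles with continuous metrics}, arXiv:2611.31280.

\bibitem[BSZ]{BSZ} P. Bleher, B. Shiffman and S. Zelditch, \textit{Universality and scaling of zeros on symplectic manifolds}, arXiv:math-ph/0002039.

\bibitem[CZ]{CZ} R. Chang and S. Zelditch, \textit{Log-scale equidistribution of zeros of quantum ergodic eigensections}, arXiv:1708.02333.

\bibitem[Do]{Do} S. K. Donaldson, \textit{Symplectic submanifolds and almost-complex geometry}, J. Differential Geom. 44 (1996).

\bibitem[Dg]{Dg} R.-T. Dong, \textit{Nodal sets of eigenfunctions on Riemann surfaces}, J. Differential Geom. 36 (1992).

\bibitem[DF]{DF} H. Donnelly and C. Fefferman, \textit{Nodal sets of eigenfunctions on Riemannian manifolds}, Invent. Math. 93 (1988).

\bibitem[FK]{FK} S. Fournais and A. Kachmar, \textit{Nucleation of bulk superconductivity close to critical magnetic field}, Adv. Math. 226 (2011).

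\bibitem[GU]{GU} V. Guillemin and A. Uribe, \textit{The Laplace operator on the $n$-th tensor power of a line bundle: eigenvalues which are uniformly bounded in $n$}, Asymptotic Anal. 1 (1988).

\bibitem[HKR]{HKR} A. Haimi, G. Koliander and J. L. Romero, \textit{Zeros of Gaussian Weyl--Heisenberg functions and hyperuniformity of charge}, J. Stat. Phys. 187 (2022).

\bibitem[HS]{HS} F. R. Harvey and S. Semmes, \textit{Zero divisors of atomic functions}, Ann. of Math. 135 (1992).

\bibitem[He]{He} H. Hezari, \textit{Applications of small-scale quantum ergodicity in nodal sets}, Anal. PDE 11 (2018).

\bibitem[H\"o]{Ho} L. H\"ormander, \textit{Linear Partial Differential Operators}, Springer, 1963.

\bibitem[JL]{JL} D. Jerison and G. Lebeau, \textit{Nodal sets of sums of eigenfunctions}, in Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999.

\bibitem[JZ]{JZ} J. Jung and S. Zelditch, \textit{Boundedness of the number of nodal domains for eigenfunctions of generic Kaluza--Klein $3$-folds}, Ann. Inst. Fourier 70 (2020).

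\bibitem[KL]{KL} F. Kutzschebauch and F. Loose, \textit{Real analytic structures on a symplectic manifold}, Proc. Amer. Math. Soc. 128 (2000).

\bibitem[MM]{MM} X. Ma and G. Marinescu, \textit{Generalized Bergman kernels on symplectic manifolds}, Adv. Math. 217 (2008).

\bibitem[MN]{MN} C. B. Morrey and L. Nirenberg, \textit{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. 10 (1957).

\bibitem[NV]{NV} S. Nonnenmacher and A. Voros, \textit{Chaotic eigenfunctions in phase space}, J. Stat. Phys. 92 (1998).

\bibitem[Ru]{Ru} Z. Rudnick, \textit{On the asymptotic distribution of zeros of modular forms}, Int. Math. Res. Not. (2005).

\bibitem[SS1]{SS1} E. Sandier and S. Serfaty, \textit{The decrease of bulk-superconductivity close to the second critical field in the Ginzburg--Landau model}, SIAM J. Math. Anal. 34 (2003).

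\bibitem[SS2]{SS2} E. Sandier and S. Serfaty, \textit{Vortices in the Magnetic Ginzburg--Landau Model}, Birkh\"auser, 2007.

\bibitem[SZ]{SZ} B. Shiffman and S. Zelditch, \textit{Distribution of zeros of random and quantum chaotic sections of positive line bundles}, Comm. Math. Phys. 200 (1999).

\bibitem[Vo]{Vo} M. Voorhoeve, \textit{On the oscillation of exponential polynomials}, Math. Z. 151 (1976).

\bibitem[Ze1]{Ze1} S. Zelditch, \textit{Index and dynamics of quantized contact transformations}, Ann. Inst. Fourier 47 (1997).

\bibitem[Ze2]{Ze2} S. Zelditch, \textit{Quantum ergodic sequences and equilibrium measures}, arXiv:1707.06158.

\end{thebibliography}

\end{document}
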